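# ON THE PRICE OF THE RUNNING MAXIMUM IN ADAPTIVE METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The AMX algorithms replace AdaGrad's sum of squared gradients by a running maximum with weights $c_t$. They were proposed as a way to converge faster once the gradients decay. We determine how far this idea can go on a fixed convex $L$-smooth objective with exact gradients and a global minimizer in the domain $[-D,D]^d$. On this class AdaGrad has regret $O(LdD^2)$. We prove that momentum-free AMX has worst-case regret $\Omega(LdD^2\sqrt{\min(d,T)})$ after $T$ steps. This holds for every deterministic choice of weights with $\sqrt t\,c_t$ nondecreasing, provided the maximal step in a coordinate is at most $D/4$. For the recommended weights $c_t=1$ and a step size proportional to $D$, we prove an upper bound that matches up to logarithms. Thus no weights in this range improve on $c_t=1$ by more than logarithmic factors, and in high dimension the running maximum turns the rate $1/T$ into $1/\sqrt T$.

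## 1 INTRODUCTION

Adaptive methods are attractive because one rule can serve both easy and hard problems. AdaGrad (Duchi et al., 2011) has regret $O(\sqrt T)$ against bounded gradients. On a smooth convex objective whose gradient vanishes at the solution, the same rule converges at rate $1/T$ without knowing the smoothness constant (Levy et al., 2018; see Xie et al., 2025, for diagonal and structured versions).

The paper *On the Marginal Regret Bound Minimization of Adaptive Methods*, cited below as [MRB], derives a different rule by minimizing each increment of the standard regret bound. The resulting class, AMX, keeps a weighted running maximum in every coordinate. For weights $c_t=1$ its regret is $\tilde O(\sqrt\tau)$, where $\tau$ is the last time a new gradient attains the maximum. That paper argues that AMX can be much faster than earlier methods when the gradients converge, and it asks for better weights. However, $\tau$ depends on the trajectory, and its size for a given class of objectives is not determined there.

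Some obstacles to adaptivity are known. Yang et al. (2023) show that unbounded noise can inflate the maximum in the scalar version of AMSGrad (Reddi et al., 2018). They also give deterministic lower bounds for that method under decaying step schedules. Bojović et al. (2026) show that AdaGrad slows down on composite problems in which the gradient does not vanish at the solution. Our setting has no noise, the gradient vanishes at the solution, and the effective step size of AMX need not decay. The obstacle we find comes from the interaction between coordinates. To our knowledge, neither of the following results was known.

- **A lower bound for the AMX class.** Suppose $\sqrt t\,c_t$ is nondecreasing and coordinate steps are at most $D/4$. We construct a smooth convex function on which every average of the AMX iterates has error $\Omega(LdD^2\sqrt{\min(d,T)}/T)$. The weights may be tuned to $d$ and $T$.

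- **A matching upper bound.** For $c_t=1$ and a step size proportional to $D$, the regret on our class is $\tilde O(LdD^2\sqrt{\min(d,T)})$, with no assumption on $\tau$. The main tool is a maximal inequality for partial derivatives along a trajectory that need not decrease the objective.

## 2 BACKGROUND

**Notation.** Absolute values, quotients and maxima of vectors are taken coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=\langle x,Mx\rangle$. The domain is $\mathcal X=[-D,D]^d$, and $\Pi$ clips each coordinate to $[-D,D]$. A tilde in $\tilde O$ or $\tilde\Theta$ hides powers of $\log(2dT)$.

**Smooth Convex Objectives.** Let $\mathcal F$ be the class of convex functions $f:\mathbb R^d\to\mathbb R$ that have an $L$-Lipschitz gradient and a global minimizer $x^*\in\mathcal X$. The loss is $f$ in every round, so

$$g_t=\nabla f(x_t),\qquad \Delta_t=f(x_t)-f(x^*),\qquad R(T)=\sum_{t=1}^T\Delta_t .$$

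The uniform average of the iterates has error at most $R(T)/T$. Every convex $L$-smooth function satisfies

$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\frac1{2L}\|\nabla f(z)-\nabla f(x)\|^2. \tag{1}$$

In particular $\|g_t\|^2\le2L\Delta_t$. We also use the converse, due to Taylor et al. (2017, Corollary 1): if a finite list of points, values and gradients satisfies (1) for all ordered pairs, then some convex $L$-smooth function has those values and gradients at those points.

**The AMX Class.** Algorithm 1 of [MRB] starts from $h_0=0$ and sets

$$h_t=\max\Big\{\sqrt{\tfrac{t-1}{t}}\,h_{t-1},\;c_t|g_t|\Big\},\qquad x_{t+1}=\Pi\Big(x_t-\frac{\alpha\, g_t}{2\sqrt t\,h_t}\Big).$$

We use no regularizer and, as in the analysis there, omit the numerical stabilizer $\epsilon$. The positive weights $c_t$ are fixed in advance. With $K_t=2\sqrt t\,h_t/\alpha$ and $a_t=\alpha/(2\sqrt t\,c_t)$, the algorithm becomes

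$$K_0=0,\qquad K_t=\max\{K_{t-1},\,|g_t|/a_t\},\qquad x_{t+1}=\Pi(x_t-g_t/K_t), \tag{2}$$

where $0/0=0$. No coordinate moves by more than $a_t$ at step $t$. Multiplying $f$ by a positive constant does not change the iterates. We let $\tau$ be the last $t\le T$ with $K_{t,i}=|g_{t,i}|/a_t>0$ for some $i$.

**The AdaGrad Benchmark.** AdaGrad uses the same update for $x_t$, with $K_{t,i}=(\sum_{s\le t}g_{s,i}^2)^{1/2}/a$ for a constant $a>0$. The following bound is standard.

**Proposition 2.1** *For every $f\in\mathcal F$ and every $T$, AdaGrad satisfies $R(T)\le 2Ld\,(a+2D^2/a)^2$.*

All proofs are in Appendix A.

## 3 THE MOTIVATION - WHAT A RUNNING MAXIMUM IGNORES

This section describes the mechanism informally.

If a coordinate keeps oscillating, AdaGrad accumulates its gradients and reduces its step size. AMX ignores every gradient smaller than $K_{t-1,i}a_t$. A group of $m$ coordinates can therefore oscillate with amplitude of order $a_t$ without any change in its step sizes.

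This group travels a distance of order $\sqrt m\,a_t$ per step, so smoothness allows the gradient to change by about $L\sqrt m\,a_t$. Suppose the change is concentrated on $m/t$ other coordinates. Each of them sees a partial derivative of order $L\sqrt t\,a_t$, and its entry of $K_t$ rises permanently to order $L\sqrt t$. The factor $a_t$ cancels, which is why the weights do not matter.

By visiting different coordinates in turn, we can keep $\Theta(m)$ entries of $K_t$ at order $L\sqrt t$ until $t\approx m$. A gentle slope along these coordinates then takes a long time to descend. The work is to realize all of this with one convex function, and to show that no function causes substantially more damage.

## 4 TIGHT BOUNDS FOR AMX

We begin with the lower bound.

**Theorem 4.1** *Let $d\ge12$, $T\ge4$ and $D/4\ge a_1\ge a_2\ge\cdots>0$. There is $f\in\mathcal F$ such that the iterates (2), started at $x_1=0$, satisfy*

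$$f(x)-f(x^*)\ \ge\ 10^{-9}\,LdD^2\,\frac{\sqrt{\min(d,T)}}{T}\qquad\text{for all }x\in\operatorname{conv}\{x_1,\dots,x_T\}.$$

*In particular $R(T)\ge10^{-9}LdD^2\sqrt{\min(d,T)}$. The projection is inactive during these $T$ steps, so the bound also holds for unprojected AMX.*

The function depends on $d$, $T$ and the sequence $a_t$. We have not optimized the constant.

The monotonicity assumption covers $c_t=t^{-\nu}$ for every $\nu\le1/2$, including growing weights. Faster decay is already rejected in [MRB, Appendix A.5]. The endpoint $\nu=1/2$ is AMSGrad with $\beta_1=\beta_2=0$ and a constant step size.

The hard instance also has the features that [MRB] regards as favorable.

**Corollary 4.1** *For $c_t=1$ and $\alpha=D/2$, the function in Theorem 4.1 can be chosen so that $\tau<\min(d,T)$ and, for all $t\le T$,*

$$\|g_t\|_\infty\le LD,\qquad \|g_t\|\le LD\sqrt{d/t}.$$

Hence the exponent $1/2$ in the bound $\tilde O(\sqrt\tau)$ cannot be lowered uniformly in the dimension, even for a fixed smooth loss whose gradient norms decay as $1/\sqrt t$.

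**Example.** Take $d=T\ge12$ and $L=1/(dD^2)$. By Proposition 2.1 with $a=D$, the average AdaGrad iterate has error at most $18/T$ on every $f\in\mathcal F$. Every AMX algorithm covered by Theorem 4.1 has error $\Omega(1/\sqrt T)$ on some $f\in\mathcal F$. Returning the best iterate or a weighted average does not help.

For the recommended weights, the construction is as bad as possible up to logarithms.

**Theorem 4.2** *Let $c_t=1$ and $\alpha=2\beta D$ with $\beta>0$. For every $f\in\mathcal F$, $x_1\in\mathcal X$ and $T\ge1$, the iterates (2) satisfy*

$$R(T)\le C_\beta\,LdD^2\sqrt{\min(d,T)}\,\log^3(2dT),$$

*where $C_\beta$ depends only on $\beta$.*

For fixed $\beta\le1/4$, the worst-case regret over $\mathcal F$ is therefore $\tilde\Theta(LdD^2\sqrt{\min(d,T)})$. In fixed dimension, Theorem 4.2 gives polylogarithmic regret whether or not $\tau$ is small.

## 5 CONCLUSION

On smooth convex objectives, AMX with $c_t=1$ and $\alpha=D/2$ pays a factor $\tilde\Theta(\sqrt{\min(d,T)})$ over AdaGrad's guarantee. Other weights cannot remove this factor when $\sqrt t\,c_t$ is nondecreasing and coordinate steps are at most $D/4$. Our lower bound does not cover momentum, longer steps, or weights that violate this monotonicity. The exact logarithmic factor also remains open.

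## REFERENCES

[MRB] *On the Marginal Regret Bound Minimization of Adaptive Methods.* Manuscript.

M. Bojović, S. Salzo and M. Pontil. AdaGrad does not adapt to Hölder-smoothness for composite objectives. arXiv:2606.29893, 2026.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 2014.

J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

K. Y. Levy, A. Yurtsever and V. Cevher. Online adaptive methods, universality and acceleration. *NeurIPS*, 2018.

S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017. arXiv:1502.05666.

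S. Xie et al. Structured preconditioners in adaptive optimization: a unified analysis. arXiv:2503.10537, 2025.

J. Yang, X. Li, I. Fatkhullin and N. He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. arXiv:2305.12475, 2023.

## A PROOFS OF RESULTS IN THE MAIN TEXT

### A.1 PROOF OF PROPOSITION 2.1

The regret analysis of Duchi et al. (2011) gives

$$R(T)\le(a+2D^2/a)\sum_i\Big(\sum_{t\le T}g_{t,i}^2\Big)^{1/2}.$$

By Cauchy–Schwarz and $\|g_t\|^2\le2L\Delta_t$, the sum over $i$ is at most $\sqrt{2LdR(T)}$. Solving for $R(T)$ proves the claim. This self-bounding argument appears in Levy et al. (2018). ∎

### A.2 PROOF OF THEOREM 4.1

We prescribe a trajectory and then interpolate it, following the approach of Drori & Teboulle (2014) and Taylor et al. (2017).

**Parameters.** Let $m$ be the largest power of two with $3m\le d$. Let $\Lambda\ge0$ be the largest integer with $2^{\Lambda+2}\le\min(m,T)$. Then $m>d/6$ and $2^\Lambda>\min(d,T)/48$. Put

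$$N=2^{\Lambda+2}-2,\qquad \theta=\frac1{200},\qquad k_j=\theta\,2^{j/2},\qquad \delta=\frac{Dk_\Lambda}{128\,T}.$$

We use three groups of coordinates $u,p,q\in\mathbb R^m$. The function will not depend on the others. We first run (2) from the origin, without projection, on prescribed gradient vectors.

**The oscillating coordinates.** Take pairwise orthogonal vectors $e_2,\dots,e_N\in\{\pm1\}^m$ from a Hadamard matrix. Define

$$y_1=-\big(a_1-\tfrac{a_2}2\big)e_2,\qquad y_t=\tfrac{a_t}2e_t\quad(2\le t\le N),\qquad y_t=0\quad(t>N).$$

The gradient in $u$ at time $t$ is $y_t-y_{t+1}$. Its entries have absolute value exactly $a_1$ at $t=1$, and at most $a_t$ afterwards. So $K_t=1$ on these coordinates for all $t\ge1$. It follows that $u_t=y_t-y_1$ and $\|u_t\|_\infty\le3D/8$.

**The slow coordinates.** The gradient in $(p_i,q_i)$ at time $t$ is

$$(\sigma_{t,i}-\delta,\ -\sigma_{t,i}-\delta),$$

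with $\sigma_t$ defined as follows. For $0\le j\le\Lambda$, *stage $j$* consists of the times $2^{j+1}-1,\dots,2^{j+2}-2$. Split these into $2^j$ consecutive pairs. Split $\{1,\dots,m\}$ into $2^j$ equal blocks, and assign one block to each pair.

Let $(t,t+1)$ be the pair assigned to $i$ in stage $j$. Call it *active for $i$* if the entry of $K_{t-1}$ at $p_i$ is less than $k_j$ and $\delta<k_ja_{t+1}$. In that case set

$$\sigma_{t,i}=\delta-k_ja_t,\qquad \sigma_{t+1,i}=k_ja_{t+1}-\delta.$$

All other entries are zero. In stage $j$, the vector $\sigma_t$ has at most $m2^{-j}$ nonzero entries, each of absolute value at most $k_ja_t$. Hence

$$\|\sigma_t\|\le\theta\sqrt m\,a_t,\qquad \|\sigma_t\|_1\le\theta m a_t. \tag{3}$$

Write $w_t=p_t-q_t$ and $v_t=(p_t+q_t)/2$.

**Lemma A.1** *The prescribed trajectory has the following properties.*

*(a) At the end of stage $j$, the entries of $K$ at $p_i$ and $q_i$ are equal and at least $k_j$, for every $i$.*

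*(b) For $s<t$ we have $\|w_t-w_s\|_\infty\le11a_s$. Also $w_t=w_{N+1}$ for $t>N$.*

*(c) For $t\le T+1$ we have $0\le v_{t,i}\le5D/16$ and $|w_{t,i}|/2\le5D/16$.*

**Proof.** (a) In an active pair, the two gradients in $(p_i,q_i)$ are

$$(-k_ja_t,\ k_ja_t-2\delta)\qquad\text{and}\qquad(k_ja_{t+1}-2\delta,\ -k_ja_{t+1}).$$

By induction the two entries of $K$ are equal before the pair, hence both are below $k_j$. Since $0<\delta<k_ja_{t+1}\le k_ja_t$, both equal $k_j$ after it.

At every other step the two coordinates receive the same gradient $-\delta$. Their entries of $K$ stay equal, and they move by the same amount. If the assigned pair is not active, then either the entries were already at least $k_j$, or they become at least $\delta/a_{t+1}\ge k_j$.

(b) In an active pair, the increments of $(p_i,q_i)$ are

$$(a_t,\ -a_t+\xi)\qquad\text{and}\qquad(-a_{t+1}+2\delta/k_j,\ a_{t+1}), \tag{4}$$

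where $0\le\xi\le2a_t$ by the bound on step lengths. Moreover $\xi\le4\delta/k_j$. Indeed, if $k_ja_t>2\delta$, then $q_i$ decreases by at least $(k_ja_t-2\delta)/k_j$. Otherwise $2a_t\le4\delta/k_j$.

So $w_i$ changes only in active pairs. Its first increment lies in $[0,2a_t]$ and its second in $[-2a_{t+1},0]$. Their sum has absolute value at most $2(a_t-a_{t+1})+2\delta/k_j$.

Now consider an interval of steps beginning at $s$. It contains at most two incomplete active pairs. These contribute with opposite signs, so at most $2a_s$ together. Over the complete pairs, the terms $2(a_t-a_{t+1})$ sum to at most $2a_s$. If the first complete active pair is in stage $j_0$, then $\delta/k_{j_0}\le a_s$, and so $\sum_{j\ge j_0}2\delta/k_j\le7a_s$. The total is at most $11a_s$.

(c) Call the terms $\pm a_t$ and $\pm a_{t+1}$ in (4) the *swing*. Call all remaining movement the *drift*. The accumulated swing of $p_i$ is an alternating sum of a nonincreasing sequence, so it lies in $[0,a_1]$. The swing of $q_i$ is its negative.

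The drift is nonnegative. If the first pair is not active, step 1 moves both coordinates by $a_1$. Apart from that step, (a) and (4) bound the drift by $4\delta/k_j$ per step in stage $j$, and by $\delta/k_\Lambda$ per step after time $N$. Since $2^\Lambda\le T/4$, these contributions sum to at most

$$\sum_{j=0}^{\Lambda}2^{j+1}\frac{4\delta}{k_j}+\frac{T\delta}{k_\Lambda}\le(28\cdot2^\Lambda+T)\frac{\delta}{k_\Lambda}\le\frac D{16}.$$

Both claims follow from $a_1\le D/4$. ∎

**Lemma A.2** *There is a convex $17$-smooth function $F:\mathbb R^{2m}\to\mathbb R$ such that, for all $t\ge1$,*

$$F(y_t,w_t)=\tfrac12\|y_t\|^2,\qquad \nabla F(y_t,w_t)=(y_t-y_{t+1},\ \sigma_t).$$

*Its minimum is $0$ and is attained at $(0,w_{N+1})$.*

**Proof.** The data are constant from time $N+1$ on, so it suffices to consider $t\le N+1$. Denote the prescribed points, values and gradients by $z_t$, $F_t$ and $G_t$. Put $b_t=a_t$ for $t\le N$, and $b_{N+1}=0$. Then

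$$\|y_t\|^2\ge mb_t^2/4,\qquad \|G_t\|^2\le(1+\theta^2)mb_t^2.$$

For $s\ne t$,

$$F_s-F_t-\langle G_t,z_s-z_t\rangle=\tfrac12\|y_s-y_t\|^2+\langle y_{t+1},y_s-y_t\rangle-\langle\sigma_t,w_s-w_t\rangle.$$

The vectors $y_t$ are pairwise orthogonal, except that $\langle y_1,y_2\rangle<0$. Hence the first term on the right is at least $\frac m8(b_s^2+b_t^2)$, and the second is nonnegative. By (3) and Lemma A.1(b), the third has absolute value at most

$$11\theta m\,b_t\max(b_s,b_t)\le\tfrac m{16}(b_s^2+b_t^2).$$

Therefore

$$F_s-F_t-\langle G_t,z_s-z_t\rangle\ge\tfrac m{16}(b_s^2+b_t^2)\ge\tfrac1{34}\|G_s-G_t\|^2.$$

This is (1) with constant $17$, so $F$ exists by the interpolation theorem. The last claim holds because $G_{N+1}=0$ and $F_{N+1}=0$. ∎

**The objective.** Let $\psi:\mathbb R\to\mathbb R$ vanish on $[D/2,\infty)$ and have derivative

$$\psi'(v)=-2\delta\min\{1,\ 8(D/2-v)/D\}\qquad(v\le D/2).$$

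Then $\psi$ is convex and nonnegative, and $\psi'$ has Lipschitz constant $16\delta/D\le1$. For $v\le3D/8$ we have $\psi'(v)=-2\delta$ and $\psi(v)\ge\delta D/8$. Define

$$f_0(x)=F(u+y_1,\ p-q)+\sum_{i=1}^m\psi\Big(\frac{p_i+q_i}2\Big).$$

The linear map $(u,p,q)\mapsto(u,p-q)$ has norm $\sqrt2$, so $f_0$ is convex and $35$-smooth. It attains its minimum $0$ at

$$u=-y_1,\qquad p-q=w_{N+1},\qquad (p_i+q_i)/2=D/2.$$

This point lies in $\mathcal X$ by Lemma A.1(c).

By Lemmas A.1(c) and A.2, the prescribed trajectory stays inside $\mathcal X$ up to time $T+1$, and $\nabla f_0$ equals the prescribed gradient along it. By induction it is the trajectory of AMX on $f_0$. It is therefore also the trajectory on $f=Lf_0/35\in\mathcal F$.

Every $x\in\operatorname{conv}\{x_1,\dots,x_T\}$ has $(p_i+q_i)/2\le5D/16$ for all $i$. Thus

$$f(x)-f(x^*)\ge\frac L{35}\cdot\frac{m\delta D}8=\frac{LmD^2\,2^{\Lambda/2}}{35\cdot1024\cdot200\;T}\ge10^{-9}LdD^2\frac{\sqrt{\min(d,T)}}T,$$

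where we used $m\ge d/6$ and $2^{\Lambda/2}\ge\sqrt{\min(d,T)}/7$. ∎

### A.3 PROOF OF COROLLARY 4.1

Here $a_t=D/(4\sqrt t)$. For $t\le T$,

$$\delta/a_t\le k_\Lambda/(32\sqrt T)<\min(1,k_\Lambda).$$

For $N<t\le T$, the only nonzero partial derivatives of $f_0$ equal $-\delta$, and they occur in coordinates where $K\ge k_\Lambda$. Hence $\tau\le N<\min(d,T)$.

In stage $j$ we have $t\ge2^j$, so $k_ja_t\le D/4$. It follows that $\|\nabla f_0(x_t)\|_\infty\le D/4$ for all $t\le T$. Finally, (3) gives

$$\|\nabla f_0(x_t)\|^2\le ma_t^2+2\|\sigma_t\|^2+2m\delta^2\le4ma_t^2.$$

Multiplying the gradients by $L/35$ proves both bounds. ∎

### A.4 PROOF OF THEOREM 4.2

By rescaling, assume $L=D=1$, so that $a_t=\beta/\sqrt t$. Since $R$ is nondecreasing, we may assume that $T+1$ is a power of two, at the cost of at most doubling $T$. Put $\ell=\log(2dT)$. The symbol $\lesssim$ hides constants depending only on $\beta$.

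We divide time into $O(d\ell)$ intervals on which the preconditioner changes little. We then bound the variation of the gradient in terms of the number of these intervals.

**One step.** Let $M_t=\operatorname{diag}(K_t)+(a_T/4)I$. For $t\le T$ and $z\in\mathcal X$, the optimality condition for the projection gives

$$\langle g_t,x_{t+1}-z\rangle\le\langle\operatorname{diag}(K_t)(x_t-x_{t+1}),\,x_{t+1}-z\rangle.$$

Replacing $\operatorname{diag}(K_t)$ by $M_t$ changes the right side by at most $(a_T/4)\cdot2da_t\le da_t^2/2$. Smoothness gives $f(x_{t+1})\le f(x_t)+\langle g_t,x_{t+1}-x_t\rangle+da_t^2/2$. Combining these facts with (1),

$$f(x_{t+1})-f(z)+\tfrac12\|g_t-\nabla f(z)\|^2\le A_t(z)+da_t^2, \tag{5}$$

where

$$A_t(z):=\langle M_t(x_t-x_{t+1}),x_{t+1}-z\rangle\le\tfrac12\|x_t-z\|_{M_t}^2-\tfrac12\|x_{t+1}-z\|_{M_t}^2. \tag{6}$$

Sum with $z=x^*$, and use that $M_t$ is nondecreasing and $\Delta_1\le2d$. We obtain

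$$R(T)\le2d+2\operatorname{tr}M_T+d\sum_{t\le T}a_t^2\lesssim\sqrt d\,\|K_T\|+d\ell. \tag{7}$$

**Calm intervals.** Call an interval of steps $P=[t_-,t_+]$ *calm* if $\det M_{t_+}\le2\det M_{t_-}$. Subintervals of a calm interval are calm. Partition $[1,T]$ greedily from the left into maximal calm intervals, called *phases*.

The determinant more than doubles from the start of one phase to the start of the next. Since $\|g_t\|\le2\sqrt d$, we have $K_{T,i}\le2\sqrt d/a_T$. The number $Q$ of phases therefore satisfies

$$Q\le1+d\log_2(1+8\sqrt d/a_T^2)\lesssim d\ell. \tag{8}$$

Let $\gamma_t=\log(\det M_t/\det M_{t-1})$. The matrices are diagonal and nondecreasing, so $M_t\preceq e^{\gamma_t}M_{t-1}$. Consequently

$$M_t/\det M_t\ \text{ is nonincreasing},\qquad 0\preceq M_t-M_{t-1}\preceq\gamma_tM_t. \tag{9}$$

For $P=[t_-,t_+]$, define

$$\omega(P)=\max_{s,t}|\Delta_s-\Delta_t|,\qquad \rho(P)=\max_{s,t}\|x_s-x_t\|_{M_{t_+}},$$

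where $s$ and $t$ range over $[t_-,t_++1]$.

**Lemma A.3** *Let $P=[t_-,t_+]$ be calm, and suppose $da_t^2\le\varepsilon$ on $P$. Then:*

*(a) $\rho(P)^2\le8|P|(\varepsilon+\omega(P))$.*

*(b) $\Delta_{s+1}-\Delta_t\le\varepsilon(1+\log(2|P|))$ for all $t\le s$ in $P$.*

*(c) $\sum_{t\in P}A_t(z)\le\rho(P)^2+2\rho(P)\|x_{t_++1}-z\|_{M_{t_+}}$ for all $z\in\mathcal X$.*

**Proof.** Let $\lambda_j=\det M_{t_-}/\det M_j\in[1/2,1]$. Apply (5) and (6) at step $j$ with $z=x_t$, multiply by $\lambda_j$, and sum over $j=t,\dots,s$. By (9) the matrices $\lambda_jM_j$ are nonincreasing, so

$$\sum_{j=t}^s\lambda_j(\Delta_{j+1}-\Delta_t)+\frac{\lambda_s}2\|x_{s+1}-x_t\|_{M_s}^2\le\varepsilon\sum_{j=t}^s\lambda_j. \tag{10}$$

Part (a) follows because $\lambda_s\ge1/2$ and $M_{t_+}\preceq2M_s$.

For (b), we use a weighted form of the suffix-averaging argument of Shamir & Zhang (2013). Fix $s$ and put

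$$W_t=\sum_{j=t}^s\lambda_j,\qquad S_t=W_t^{-1}\sum_{j=t}^s\lambda_j\Delta_{j+1}.$$

Inequality (10) gives $S_t\le\Delta_t+\varepsilon$. Hence, for $t<s$,

$$W_tS_t=\lambda_t\Delta_{t+1}+W_{t+1}S_{t+1}\ge W_tS_{t+1}-\lambda_t\varepsilon.$$

So $S_{t+1}-S_t\le\varepsilon\lambda_t/W_t\le\varepsilon\log(W_t/W_{t+1})$. Summing gives

$$\Delta_{s+1}=S_s\le\Delta_t+\varepsilon+\varepsilon\log(W_t/\lambda_s),$$

and $W_t/\lambda_s\le2|P|$.

For (c), let $\hat x=x_{t_++1}$. Note that $\sum_{t_-<t\le t_+}\gamma_t\le\log2<1$. By (6) and (9),

$$\sum_{t\in P}A_t(\hat x)\le\tfrac12\|x_{t_-}-\hat x\|_{M_{t_-}}^2+\tfrac12\sum_{t_-<t\le t_+}\|x_t-\hat x\|_{M_t-M_{t-1}}^2\le\rho(P)^2.$$

Summation by parts gives

$$\sum_{t\in P}\big(A_t(z)-A_t(\hat x)\big)=\Big\langle M_{t_-}(x_{t_-}-\hat x)+\sum_{t_-<t\le t_+}(M_t-M_{t-1})(x_t-\hat x),\ \hat x-z\Big\rangle.$$

By (9) and Cauchy–Schwarz applied to each term, this is at most $2\rho(P)\|\hat x-z\|_{M_{t_+}}$. ∎

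The next lemma applies across any number of phases. Let $\bar g_I$ denote the mean of $g_t$ over an interval $I$.

**Lemma A.4** *Let $I\subseteq[1,T]$ be an interval on which $da_t^2\le\varepsilon$. Let $P_1,P_2,\dots$ be its nonempty intersections with the phases, and put $V(I)=\sum_j(\varepsilon+\omega(P_j))$. Then*

$$\frac1{|I|}\sum_{t\in I}\|g_t-\bar g_I\|^2\le18\,V(I).$$

**Proof.** Fix $s\in I$. Restrict the pieces $P_j$ to the steps $t<s$, and discard those that become empty. Let $\rho_j$ be the value of $\rho$ on the $j$th restricted piece.

Suppose that piece ends at step $t_+$. Since $M_t$ is nondecreasing, the triangle inequality gives $\|x_{t_++1}-x_s\|_{M_{t_+}}\le\sum_{j'>j}\rho_{j'}$. By Lemma A.3(c), Lemma A.3(a) and Cauchy–Schwarz,

$$\sum_{t\in I,\,t<s}A_t(x_s)\le\sum_j\Big(\rho_j^2+2\rho_j\sum_{j'>j}\rho_{j'}\Big)=\Big(\sum_j\rho_j\Big)^2\le8|I|V(I).$$

Also $\varepsilon+\Delta_s-\Delta_{t+1}\le V(I)$ for $t<s$ in $I$. Summing (5) with $z=x_s$ therefore gives

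$$\sum_{t\in I,\,t<s}\|g_t-g_s\|^2\le18|I|V(I).$$

The variance in the statement equals $|I|^{-2}\sum_{t<s}\|g_t-g_s\|^2$, with both indices in $I$. Summing over $s$ completes the proof. ∎

We can now prove the maximal inequality.

**Lemma A.5** *Let $n$ be a power of two with $J=[n,2n-1]\subseteq[1,T]$. Then*

$$\sum_{i=1}^d\max_{t\in J}g_{t,i}^2\lesssim\ell^2B,\qquad\text{where}\quad B=\frac{R(T)+\ell^2d\min(d,T)}n.$$

**Proof.** Put $\varepsilon=2d\beta^2/n$, so that $da_t^2\le\varepsilon$ for $t\ge n/2$. Choose an integer $t_0\in[n/2,n]$ with $\Delta_{t_0}\le2R(T)/n$.

*Step 1: variation of the objective.* Take any times $t_0\le t_1\le\dots\le t_r\le2n$ with $r\le2(d+Q)$. Cut the steps $t_0,\dots,t_r-1$ at these times and at the starts of phases. By (8), the number of resulting calm intervals is at most

$$\min(2n,\,r+Q)\lesssim\ell\min(d,T).$$

By Lemma A.3(b), the objective increases by $\lesssim\varepsilon\ell$ across each of them. So the increases sum to $\lesssim B$. Since $\Delta_t\ge0$, the decreases exceed the increases by at most $\Delta_{t_0}$. Hence

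$$\Delta_{t_0}+\sum_{j=1}^r|\Delta_{t_j}-\Delta_{t_{j-1}}|\lesssim B. \tag{11}$$

In particular $\Delta_t\lesssim B$ on $J$. As $\|g_t\|^2\le2\Delta_t$, we get $\|\bar g_J\|^2\lesssim B$.

*Step 2: families of at most $d$ intervals.* Let $\mathcal I$ be a family of at most $d$ disjoint subintervals of $J$. The phases cut them into at most $\min(n,d+Q)$ pieces in total, so the terms $\varepsilon$ in $\sum_{I\in\mathcal I}V(I)$ sum to $\lesssim B$. For each piece, choose two times that attain $\omega$. Listing all these times in order and applying (11) gives

$$\sum_{I\in\mathcal I}V(I)\lesssim B. \tag{12}$$

*Step 3: dyadic decomposition.* This step follows the classical Rademacher–Menshov argument. For a dyadic subinterval $I\subseteq J$ with halves $I'$ and $I''$, let

$$\zeta_I=\bar g_{I'}-\bar g_I=-(\bar g_{I''}-\bar g_I).$$

Jensen's inequality and Lemma A.4 give $\|\zeta_I\|^2\le18V(I)$. Telescoping along the dyadic intervals that contain $t$,

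$$\max_{t\in J}|g_{t,i}|\le|\bar g_{J,i}|+\sum_{h=1}^{\log_2n}\max_{|I|=2^h}|\zeta_{I,i}|. \tag{13}$$

Fix $h$, and choose a maximizing interval for each coordinate $i$. The distinct chosen intervals form a family $\mathcal I$ as in Step 2. By (12),

$$\sum_i\max_{|I|=2^h}\zeta_{I,i}^2\le\sum_{I\in\mathcal I}\|\zeta_I\|^2\lesssim B.$$

Take the Euclidean norm over $i$ in (13). The triangle inequality bounds it by $\lesssim\ell\sqrt B$, as required. ∎

**Completing the proof.** The interval $[1,T]$ is the union of $O(\ell)$ intervals $J=[n,2n-1]$, and $1/a_t^2\le2n/\beta^2$ on each. Since $K_{T,i}=\max_{t\le T}|g_{t,i}|/a_t$, Lemma A.5 gives

$$\|K_T\|^2\lesssim\ell^3R(T)+\ell^5d\min(d,T).$$

Substituting into (7),

$$R(T)\lesssim\sqrt{d\,\ell^3R(T)}+d\,\ell^{5/2}\sqrt{\min(d,T)}.$$

Solving for $R(T)$ gives $R(T)\lesssim d\,\ell^3\sqrt{\min(d,T)}$. Undoing the rescaling multiplies the bound by $LD^2$. ∎
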